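# Likelihood cross-validation with beta kernels: inconsistency and an $n^{-1/3}$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandwidth that leave-one-out likelihood cross-validation selects for the beta kernel estimator of a density $f$ on $[0,1]$. The method is inconsistent for every concave density that is not affine. For smooth positive densities, it is inconsistent when $f(0)+f(1)<2$. Under explicit nondegeneracy conditions, the bandwidth is asymptotic to a constant times $n^{-2/3}$ when $f(0)+f(1)>2$, and has a random limit of Chernoff type on the scale $n^{-1/3}$ when $f(0)+f(1)=2$. For no positive, non-uniform $C^2$ density does the $L^1$ error decrease faster than $n^{-1/3}$, although $n^{-2/5}$ is attainable. The cause is the total mass of the estimator, for which we give an exact formula.

**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

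**Keywords and phrases.** Beta kernels, likelihood cross-validation, inconsistency, cube root asymptotics.

## 1. Introduction

This paper concerns bandwidth selection for the beta kernel estimator of Chen [5, 6]. Its minimax properties were studied in [1], and those of its Dirichlet and gamma relatives in [3, 18]. Bertin and Klutchnikoff [2] constructed a Lepski-type bandwidth that is adaptive in $L^1$ and $L^2$, with rate $n^{-2/5}$ for smoothness two. Least squares cross-validation was studied in [4], and a reference rule was recently proposed in [20].

The authors of [2] stress the $L^1$ loss, but compare their procedure with cross-validation only in $L^2$, the loss for which the least squares criterion is built. The older likelihood criterion [9, 10] needs no tuning constant and targets the Kullback–Leibler divergence, which controls the $L^1$ loss. It is natural to ask whether it works with beta kernels. To our knowledge this has not been investigated.

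The known results might suggest that it does. With classical kernels, the failures of the criterion come from the tails [12, 19]. It is consistent for bounded, compactly supported densities and suitable kernels [7]. Its $V$-fold version is asymptotically optimal among candidate densities bounded away from zero and infinity [16].

We show that the answer is negative, even for smooth densities bounded away from zero. The beta kernel estimator does not integrate exactly to one (see [14, 20]). The discrepancy tends to zero with the bandwidth, but it is the term that drives the criterion.

The closest earlier work is that of Hall [11] and Marron [17] on classical kernels. Hall showed that, if only the observations in a subinterval are scored, a first-order bias term survives and the bandwidth has the wrong order. Marron removed this term by a correction involving the integral of the estimator. The first two of our three regimes come from the same kind of term, although here the whole sample is scored. The third has a different cause. When the first-order term vanishes, the *random* fluctuation of the mass, produced by the observations near the endpoints, takes over. This is why the failure extends to every positive, non-uniform $C^2$ density.

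Section 2 fixes the model, Section 3 states the results and Section 4 gives examples. The main proofs are in Section 5, and the lemmas they use are in Section 6.

## 2. Statistical model

### 2.1. Density estimation

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. with density $f$ on $[0,1]$. For $b\in(0,1]$, the beta kernel estimator is
$$\tilde f_b(t)=\frac1n\sum_{j=1}^nK_{t,b}(X_j),\qquad K_{t,b}(x)=\frac{x^{t/b}(1-x)^{(1-t)/b}}{B\left(\frac tb+1,\frac{1-t}b+1\right)}.$$
Its expectation is $T_bf(t)=\int K_{t,b}f$. Throughout, we write
$$N=1/b,\qquad w(t)=t(1-t),\qquad v(b)=\frac1{n\sqrt b}.$$
With $d(t,x)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}\ge0$, we have
$$K_{t,b}(x)=\frac{e^{-Nd(t,x)}}{I_t(N)},\qquad I_t(N)=\int_0^1e^{-Nd(t,y)}\,dy.\tag{2.1}$$

### 2.2. Assumptions on the density

We use three assumptions, of increasing strength.

- **(E)** The quantity $h=\int f\log f$ is finite.
- **(S$_\beta$)** $\min f>0$, and $f'$ is Hölder of order $\beta-1$ on $[0,1]$, where $1<\beta\le2$.
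- **(S)** $\min f>0$, $f\in C^2[0,1]$, and $f$ is not uniform.

Concave densities are extended to the endpoints by continuity. For continuous $f$, set
$$\Delta=1-\frac{f(0)+f(1)}2.$$
Under (S), set
$$\mathcal Lf=w'f'+\tfrac12wf'',\qquad A=\frac12\int\frac{(\mathcal Lf)^2}f,\qquad \lambda=A+\frac5{12}\big(f'(0)-f'(1)\big).$$

### 2.3. Mass and divergence

The excess mass of the estimator and its expectation are
$$M_n(b)=\int\tilde f_b-1,\qquad M(b)=\int T_bf-1.$$
For $g>0$, let $D(f,g)=\int\big(f\log(f/g)-f+g\big)$. If $\int g\le3$, then
$$\tfrac18\|g-f\|_1^2\le\int(\sqrt g-\sqrt f)^2\le D(f,g)\le\int\frac{(g-f)^2}g.\tag{2.2}$$
These inequalities follow from Cauchy–Schwarz and $\log u\le u-1$. Finally, define
$$\Lambda(b)=\int f\log\frac{T_bf}f=M(b)-D(f,T_bf),\qquad\Lambda^*=\sup_{0<b\le1}\Lambda(b).\tag{2.3}$$

## 3. Procedure of estimation and main results

### 3.1. Data-driven choice of the bandwidth

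Let $\tilde f_b^{-i}(t)=n^{-1}\sum_{j\ne i}K_{t,b}(X_j)$ and
$$L_n(b)=\frac1n\sum_{i=1}^n\log\tilde f_b^{-i}(X_i).$$
The likelihood cross-validation bandwidth $\bar b$ is the smallest maximizer of $L_n$ over $B_n=[n^{-2},1]$. This interval contains $n^{-2/(2\beta+1)}$ for every $\beta>0$, hence all the bandwidths used in [2]. Dividing by $n-1$ in the definition of $\tilde f_b^{-i}$ gives the same $\bar b$.

### 3.2. A limit law

Let $W$ be a standard Brownian motion, and set
$$q(y)=e^{-y}\int_0^1\frac{y^{a-1}}{\Gamma(a)}\,da,\qquad \Psi(u)=\int_0^\infty W(uy)q(y)\,dy,\qquad V=\operatorname*{arg\,max}_{u\ge0}\{\Psi(u)-u^2\}.$$
By Lemma 6.5, $V$ is almost surely unique and belongs to $(0,\infty)$. Its law is a smoothed, one-sided analogue of Chernoff's distribution (see [15]).

### 3.3. Statement of the results

The first result requires no smoothness.

**Theorem 3.1.** *Assume (E).*

*(i) If $\Lambda^*>0$, the set $\mathcal M$ of maximizers of $\Lambda$ is a nonempty compact subset of $(0,1]$. Moreover $\operatorname{dist}(\bar b,\mathcal M)\to0$ in probability, and*
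$$\|\tilde f_{\bar b}-f\|_1\ge\Lambda^*-o_P(1).$$
*The renormalized estimator $\tilde f_{\bar b}/\int\tilde f_{\bar b}$ is also inconsistent.*

*(ii) If $\Lambda<0$ on $(0,1]$, then $\bar b\to0$ and $\|\tilde f_{\bar b}-f\|_1\to0$ in probability.*

*(iii) Case (i) holds if $f$ is concave and not affine. Case (ii) holds if $f$ is convex and not uniform.*

**Theorem 3.2.** *Assume (S$_\beta$).*

*(a) If $\Delta>0$, then $\Lambda^*>0$, so the procedure is inconsistent.*

*(b) If $\Delta<0$ and $\Lambda<0$ on $(0,1]$, then*
$$n^{2/3}\,\bar b\to\frac14\Big(\frac\pi{\Delta^2}\Big)^{1/3}\quad\text{in probability}.$$

*(c) If (S) holds, $\Delta=0$, $\lambda>0$ and $\Lambda<0$ on $(0,1]$, then*
$$n^{1/3}\,\bar b\to\Big(\frac2{\lambda^2}\Big)^{1/3}V\quad\text{in distribution}.$$

*In cases (b) and (c), both $n^{1/3}\|\tilde f_{\bar b}-f\|_1$ and its reciprocal are bounded in probability.*

The procedure thus undersmooths in (b) and oversmooths in (c), with the same rate of convergence. The next result shows that this rate is never beaten, with no condition on $\Delta$, $\lambda$ or $\Lambda$.

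**Theorem 3.3.** *Assume (S). Then*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(\|\tilde f_{\bar b}-f\|_1\le\varepsilon n^{-1/3}\big)=0.\tag{3.1}$$
*In contrast, if $\hat b$ maximizes $L_n(b)-\int\tilde f_b$ over $B_n$, then $n^{2/5}\hat b\to(\sqrt\pi/(16A))^{2/5}$ in probability and $\|\tilde f_{\hat b}-f\|_1=O_P(n^{-2/5})$.*

The proofs rest on the following expansion. Set $J_n=[n^{-9/10},\eta_n]$, where $(\eta_n)$ is any sequence with $\eta_n\to0$ and $n^{-1/10}\le\eta_n\le1$.

**Proposition 3.4.** *Assume (E). There are random variables $c_n$, which do not depend on $b$ and tend to $h$ in probability, such that*
$$L_n(b)\le c_n+M_n(b)-\tfrac1{16}\|\tilde f_b-f\|_1^2+r_n(b),\qquad b\in B_n,\tag{3.2}$$
*with $\sup_{B_n}|r_n|=o_P(1)$. Under (S$_\beta$), we have $r_n(b)=o_P(b^\beta+v(b))$ uniformly on $B_n$, and*
$$L_n(b)=c_n+M_n(b)-D(f,T_bf)-\frac{\sqrt\pi}4v(b)+o_P\big(b^\beta+v(b)\big)\tag{3.3}$$
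*uniformly on $J_n$.*

### 3.4. Comment

Since $\|\cdot\|_p\ge\|\cdot\|_1$, the lower bounds hold in every $L^p$, $p\ge1$. The correction in Theorem 3.3 is Marron's [17], and its success shows that the mass is the only obstruction under (S).

The exact mass formula is Lemma 6.2. It also replaces the bound of order $b^{-\varepsilon}/n$ in [2, Lemma 6.4] by $4/n$.

We do not determine the limit of $\bar b$ in two degenerate cases: when $\Lambda^*=0$ is attained, and when $\Lambda<0$ with $\Delta=\lambda=0$. Under (S), both are covered by (3.1). Chen's second, boundary-modified estimator is not treated.

## 4. Examples

### 4.1. Inconsistency

The density $f=6w$, used for calibration in [2], is concave. Here
$$T_bf(t)=\frac{6(t+b)(1-t+b)}{(1+2b)(1+3b)},$$
$$\Lambda'(b)=6+12b-12b(1+b)\log\Big(1+\frac1b\Big)-\frac2{1+2b}-\frac3{1+3b}.$$
Evaluating this derivative numerically places the limit of $\bar b$ near $0.13$.

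The truncated Gaussian test density of [2] is minimal at both endpoints. Hence $\Delta>0$, and the procedure is inconsistent for it too.

### 4.2. Undersmoothing

The density $f(x)=\frac12+6(x-\frac12)^2$ is convex, with $\Delta=-1$. Therefore $n^{2/3}\bar b\to\pi^{1/3}/4$.

### 4.3. Oversmoothing

For $f(x)=x+\frac12$, we have $\Delta=0$ and $\lambda=2(\log3-1)>0$, so Theorem 3.2(c) applies. In this example $M\equiv0$ by symmetry. The estimator has expected mass one for every bandwidth, and the procedure still fails.

## 5. Proof of main results

The letters $c$ and $C$ denote positive constants that may depend on $f$, but not on $n$ or $b$.

### 5.1. Proof of Theorem 3.1

Fix $\eta\in(0,1)$. For $(t,b)\in[0,1]\times[\eta,1]$, the kernel is uniformly bounded, and it is continuous in $(t,b)$ for each $x\in(0,1)$. The uniform law of large numbers gives $\tilde f_b(t)\to T_bf(t)$ uniformly on this set, almost surely. The limit is continuous and positive, and deleting one observation changes $\tilde f_b$ by $O(1/n)$. Applying the same law to $\log T_bf$, we obtain
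$$\sup_{\eta\le b\le1}|L_n(b)-h-\Lambda(b)|\to0.\tag{5.1}$$
Since $M_n(b)\le b$ by Lemma 6.2, inequality (3.2) gives, uniformly on $B_n$,
$$L_n(b)\le h+b-\tfrac1{16}\|\tilde f_b-f\|_1^2+o_P(1).\tag{5.2}$$

*Proof of (i).* The function $\Lambda$ is continuous and $\Lambda(b)\le b$, so $\mathcal M$ is a nonempty compact subset of $[\Lambda^*,1]$. Taking $\eta=\Lambda^*/2$ in (5.1), and using (5.2) for $b\le\eta$, we get $\operatorname{dist}(\bar b,\mathcal M)\to0$. On $\mathcal M$ we have
$$\|T_bf-f\|_1\ge M(b)\ge\Lambda^*,$$
which gives the lower bound.

For $b\in\mathcal M$, the equality $T_bf=(1+M(b))f$ is impossible. It would make $f$ bounded and contradict $\|T_bf\|_\infty\le\|f\|_\infty$. By compactness, $\|T_bf/(1+M(b))-f\|_1$ is bounded away from zero on $\mathcal M$. This proves the last assertion.

*Proof of (ii).* Since $\Lambda(0+)=0$ by Lemma 6.3, (5.1) gives $L_n(\bar b)\ge h-o_P(1)$. As $\max_{[\eta,1]}\Lambda<0$ for each $\eta$, it follows that $\bar b\to0$. Now apply (5.2) at $\bar b$.

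*Proof of (iii).* If $f$ is concave and not affine, its integral exceeds that of its chord, so $\Delta>0$. Lemma 6.3(ii) gives $\Lambda^*>0$.

If $f$ is convex, then $f(x)+f(1-x)$ is nonincreasing on $(0,\frac12]$. The function $m_b$ of Lemma 6.2 is symmetric, nondecreasing on that interval, and has integral one. Chebyshev's integral inequality gives $M(b)=\int fm_b-1\le0$. If $f$ is not uniform, then $D(f,T_bf)>0$ by Lemma 6.3(i), and so $\Lambda(b)<0$. □

### 5.2. Proof of Theorem 3.2

Part (a) follows from Lemma 6.3(ii).

For the other parts, we first discard very small bandwidths. On $[n^{-2},n^{-9/10}]$ we have $v(b)\ge n^{-11/20}$ and $b=o(v(b))$. By (3.2) and Lemma 6.6, with probability tending to one,
$$\sup_{n^{-2}\le b\le n^{-9/10}}L_n(b)\le c_n-cn^{-11/20}.\tag{5.3}$$
By Theorem 3.1(ii), we may choose $\eta_n$ such that $\mathbb P(\bar b\le\eta_n)\to1$. Write $S_n=M_n-M$. By (2.3) and (3.3), uniformly on $J_n$,
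$$L_n(b)-c_n=\Lambda(b)+S_n(b)-\frac{\sqrt\pi}4v(b)+o_P\big(b^\beta+v(b)\big).\tag{5.4}$$

*First case ($\Delta<0$).* Lemma 6.4 with $s=n^{-2/3}$ gives
$$S_n(b)=O_P(n^{-5/6}+n^{-1/6}b)=o_P(b+v(b)),$$
because $b+v(b)\ge n^{-2/3}$. Hence, uniformly on $J_n$,
$$L_n(b)-c_n=-(1+o_P(1))\Big(|\Delta|b+\frac{\sqrt\pi}{4n\sqrt b}\Big).\tag{5.5}$$
For $b=un^{-2/3}$, the bracket equals $n^{-2/3}\big(|\Delta|u+\sqrt\pi/(4\sqrt u)\big)$. This function of $u$ tends to infinity at $0$ and at $\infty$, and its unique minimizer is $\frac14(\pi/\Delta^2)^{1/3}$. Since $n^{-2/3}=o(n^{-11/20})$, (5.3) shows that $\bar b\in J_n$ with probability tending to one. This proves (b).

*Second case ($\Delta=0$).* We use (5.4) with $\beta=2$ and $\Lambda(b)=-\lambda b^2+o(b^2)$. Lemma 6.4 with $s=n^{-1/3}$ gives
$$S_n(b)=O_P(n^{-2/3}+n^{-1/3}b).$$
In particular $L_n(n^{-1/3})-c_n=O_P(n^{-2/3})$, so again $\bar b\in J_n$ with probability tending to one. Put $\bar u=n^{1/3}\bar b$. Comparing $L_n(\bar b)$ with $L_n(n^{-1/3})$ gives $\lambda\bar u^2\le O_P(1)(1+\bar u)$. Thus $\bar u$ is tight.

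Define
$$\Pi_n(u)=n^{2/3}S_n(un^{-1/3})-\lambda u^2,\qquad\Pi(u)=\sqrt2\,\Psi(u)-\lambda u^2.$$
By Lemma 6.4, $\Pi_n$ converges weakly to $\Pi$, uniformly on compact sets.

Fix $0<\delta<R$. For $b=un^{-1/3}\in J_n$ with $u\le R$, (5.4) gives
$$n^{2/3}(L_n(b)-c_n)\le\Pi_n(u)+o_P(1).$$
Equality holds for $u\in[\delta,R]$, because there $v(b)=O(n^{-5/6})$. Therefore
$$\Pi_n(\bar u)\ge\sup_{[\delta,R]}\Pi_n-o_P(1)\quad\text{on the event }\{\bar b\in J_n,\ \bar u\le R\}.\tag{5.6}$$
Let $V'$ be the unique maximizer of $\Pi$. For any closed set $F$, (5.6) and the portmanteau theorem yield
$$\limsup_n\mathbb P(\bar u\in F\cap[0,R])\le\mathbb P\Big(\sup_{F\cap[0,R]}\Pi\ge\sup_{[\delta,R]}\Pi\Big)\le\mathbb P(V'\in F)+\mathbb P(V'\notin[\delta,R]).$$
Letting $\delta\to0$ and $R\to\infty$ shows that $\bar u\to V'$ in distribution. The process $\Psi(a\,\cdot)$ has the law of $\sqrt a\,\Psi$, so $V'$ has the law of $(2/\lambda^2)^{1/3}V$. This proves (c).

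In both cases, the order of the $L^1$ error follows from Lemma 6.6. □

### 5.3. Proof of Theorem 3.3

Take $\eta_n=n^{-1/10}$. By Lemma 6.6, with probability tending to one,
$$c\big(b+\sqrt{v(b)}\big)\le\|\tilde f_b-f\|_1\le C\big(b+\sqrt{v(b)}\big)\quad\text{for all }b\in B_n.\tag{5.7}$$
The event in (3.1) then implies
$$(C\varepsilon)^{-4}n^{-2/3}\le\bar b\le C\varepsilon n^{-1/3},\tag{5.8}$$
and in particular $\bar b\in J_n$ for large $n$.

If $\Delta>0$, the probability of (5.8) tends to zero by Theorems 3.2(a) and 3.1(i).

If $\Delta<0$, expansion (5.5) holds without any global condition on $\Lambda$. It shows that the maximizer over $J_n$ is asymptotic to a fixed multiple of $n^{-2/3}$. So the probability of (5.8) tends to zero when $\varepsilon$ is small.

If $\Delta=0$, inequality (5.6) holds without any condition on $\Lambda$ or $\lambda$. The upper limit of the probability of (5.8) is therefore at most
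$$\mathbb P\Big(\sup_{[0,C\varepsilon]}\Pi\ge\sup_{[\delta,1]}\Pi\Big).$$
Let $\varepsilon\to0$ and then $\delta\to0$. This bound tends to $\mathbb P(\sup_{[0,1]}\Pi\le0)$, which is zero by Lemma 6.5. This proves (3.1).

We turn to $\hat b$, which maximizes $L_n-M_n$. By (3.2) and (5.7), with probability tending to one,
$$L_n(b)-M_n(b)-c_n\le-c\,(b^2+v(b))\quad\text{on }B_n.$$
By (3.3) and Lemma 6.3(iii), the left side equals
$$-(1+o_P(1))\Big(Ab^2+\frac{\sqrt\pi}4v(b)\Big)\quad\text{on }J_n.$$
The bracket is minimal at $b=(\sqrt\pi/(16An))^{2/5}$, where it is of order $n^{-4/5}$. Outside $J_n$ we have $b^2+v(b)\ge n^{-11/20}$. The limit of $n^{2/5}\hat b$ follows, and (5.7) gives the rate. □

### 5.4. Proof of Proposition 3.4

Set $\ell=\log n$, $k_j(t)=K_{t,b}(X_j)/n$, and
$$g=\tilde f_b+\frac1n,\qquad g^{-i}=g-k_i,\qquad f_*=\min\{\max(f,1/n),\,n^3\}.$$
These three functions take values in $[1/n,n^3]$. Define
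$$H(b)=\int(\sqrt g-\sqrt f)^2,\qquad\rho(b)=\mathbb EH(b)+v(b),$$
$$Z(b)=\frac1n\sum_i\log\frac{g^{-i}}{f_*}(X_i)-\int f\log\frac g{f_*}.$$
A direct computation gives
$$L_n(b)\le L_n^+(b):=\frac1n\sum_i\log g^{-i}(X_i)=c_n+M_n(b)-D(f,g)+Z(b),\tag{5.9}$$
where
$$c_n=\frac1n\sum_i\log f_*(X_i)+\int f\log\frac f{f_*}+\frac1n.$$
By dominated convergence, $\int f|\log(f/f_*)|\to0$. Hence $c_n\to h$ in probability.

*Study of $Z$.* Let $\omega_j=k_j/g$ and $\Omega=\sum_j\omega_j^2$. Since $\sum_j\omega_j\le1$, we have $\Omega\le\max_j\omega_j\le1$. Lemma 6.1 and the inequality $f\le2g+2(\sqrt g-\sqrt f)^2$ give
$$\int g\,\Omega\le Cv(b),\qquad\mathbb E\int f\,\Omega\le C\rho(b).\tag{5.10}$$
We also use two pointwise bounds, the second valid for any set $S$ of indices:
$$\sqrt f\,\Big|\log\frac g{f_*}\Big|\le8\ell\,|\sqrt g-\sqrt f|,\qquad-\log\Big(1-\sum_{j\in S}\omega_j\Big)\le8\ell\sum_{j\in S}\omega_j.\tag{5.11}$$
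Both logarithms are at most $4\ell$ in absolute value. This settles the first bound when $g<f/4$, and the second when $\sum_S\omega_j>1/2$. When $g\ge f/4$, the value $f_*$ lies between $f$ and $g$, and $|\log(g/f)|\le4|\sqrt{g/f}-1|$. When $\sum_S\omega_j\le1/2$, use $-\log(1-u)\le2u$.

Put
$$\chi_i=\log\frac{g^{-i}}{f_*}(X_i)-\int f\log\frac{g^{-i}}{f_*}.$$
By (5.10) and (5.11),
$$\Big|Z-\frac1n\sum_i\chi_i\Big|\le\frac{8\ell}n,\qquad\mathbb E\chi_1^2\le C\ell^2\rho.$$
For the covariances, we use the usual leave-two-out argument (see [8]). Define $\chi_1'$ and $\chi_2'$ like $\chi_1$ and $\chi_2$, with $g-k_1-k_2$ in place of $g^{-1}$ and $g^{-2}$. Both $\chi_i$ and $\chi_i'$ are centered given the observations other than $X_i$. Moreover, $\chi_1'$ does not depend on $X_2$, nor $\chi_2'$ on $X_1$. Thus
$$|\mathbb E\chi_1\chi_2|=|\mathbb E(\chi_1-\chi_1')(\chi_2-\chi_2')|\le\mathbb E\int f\log^2\frac{g-k_1}{g-k_1-k_2}\le64\ell^2\,\mathbb E\int f(\omega_1+\omega_2)^2.$$
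By exchangeability and (5.10), this is at most $C\ell^2\rho/n$. Since $\rho\ge1/n$, we conclude that $\mathbb EZ^2\le C\ell^2\rho/n$.

*Study of $H$.* Let $H_j$ be $H$ computed with $g^{-j}$. Put $e=\sqrt g-\sqrt f$ and $u_j=\sqrt g-\sqrt{g^{-j}}$, so that $u_j^2\le k_j\omega_j=g\omega_j^2$. Lemma 6.2 gives $\int k_j\le2/n$. By Cauchy–Schwarz,
$$(H-H_j)^2=\Big(\int u_j(2e-u_j)\Big)^2\le\frac2n\int\big(8\omega_je^2+2g\omega_j^2\big).$$
The Efron–Stein inequality and (5.10) give $\operatorname{Var}H\le C\rho/n$.

Lemma 6.7 makes these two bounds uniform:
$$\sup_{b\in B_n}\frac{|Z(b)|+|H(b)-\mathbb EH(b)|}{\sqrt{\rho(b)/n}}=O_P(\ell^{5/2}).\tag{5.12}$$

*Proof of (3.2).* Combine (5.9) with (2.2), and take $r_n=|Z|+n^{-2}$. Since $\rho\le5$, (5.12) gives $\sup|r_n|=o_P(1)$.

Under (S$_\beta$), put $\sigma(b)=b^\beta+v(b)$. Since $H\le\int(g-f)^2/f$, Lemma 6.1 gives $\rho\le C\sigma$. As $\sigma\ge n^{-4/5}$, both $Z$ and $H-\mathbb EH$ are $o_P(\sigma)$, uniformly on $B_n$.

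*Proof of (3.3).* Fix $\varepsilon>0$. On $J_n$, the kernel and its second moment are $O(n^{9/10})$, and the bias tends to zero uniformly. We apply Bernstein's inequality on a grid in $N$ of mesh $n^{-2}$, and use (6.2) between grid points. This gives
$$\sup_t\ \mathbb P\Big(\sup_{b\in J_n}|\tilde f_b(t)-f(t)|>\varepsilon\Big)=O(n^{-10}).\tag{5.13}$$
The same bound holds for $\tilde f_b^{-i}$. Conditioning on $X_i$, we see that with probability tending to one, $\tilde f_b^{-i}(X_i)\ge\frac12\min f$ for all $i$ and all $b\in J_n$. On this event, $0\le L_n^+-L_n\le C/n$ on $J_n$.

By (5.13), the set of $t$ at which the deviation exceeds $\varepsilon$ has expected measure $O(n^{-10})$. The integrands of $D(f,g)$, $H$ and $\int(g-f)^2/f$ are $O(n^2)$ on $J_n$, so this set is negligible. Outside it, they are in the proportions $2:1:4$, up to factors $1+O(\varepsilon)$. Since $\varepsilon$ is arbitrary, uniformly on $J_n$,
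$$D(f,g)=2\,\mathbb EH+o_P(\sigma)=\frac12\int\frac{(T_bf-f)^2}f+\frac12\int\frac{\operatorname{Var}\tilde f_b}f+o_P(\sigma).$$
The first term on the right is $D(f,T_bf)+o(b^\beta)$. By Lemma 6.1, dominated convergence and $\int w^{-1/2}=\pi$, the second is $(\sqrt\pi/4+o(1))\,v(b)$. Substituting in (5.9) completes the proof. □

## 6. Auxiliary results

**Lemma 6.1** (Chen [5, 6]; see also [2, Lemma 6.1]). *We have*
$$K_{t,b}(x)\le\min\Big\{\frac2b,\ \frac C{\sqrt{b\,w(t)}}\Big\}.$$
*If $f$ is continuous, then $\sqrt b\int K_{t,b}^2f\to f(t)/(2\sqrt{\pi w(t)})$ as $b\to0$, locally uniformly on $(0,1)$.*

We record some elementary facts alongside this lemma. A variable $\xi$ with density $K_{t,b}$ has mean $\mu_t=(t+b)/(1+2b)$ and variance $w(\mu_t)/(N+3)$, and it satisfies $\mathbb E(\xi-t)^4\le Cb^2$. Hence $T_bf\to f$ uniformly for continuous $f$. Taylor's formula gives
$$\|T_bf-f\|_\infty\le Cb^{\beta/2}\ \text{ under (S}_\beta),\qquad\frac{T_bf-f}b\to\mathcal Lf\ \text{ uniformly under (S)}.\tag{6.1}$$
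Also, $1/I_t(N)=K_{t,b}(t)\le2N$ and $de^{-Nd}\le1/N$. Differentiating (2.1) therefore gives
$$|\partial_NK_{t,1/N}(x)|\le CN.\tag{6.2}$$

Let $U$ be uniform on $(0,1)$. Given $U$, let $Y_b$ have the beta distribution with parameters $(U,\,N+1-U)$. Denote the law of $Y_b$ by $\pi_b$.

**Lemma 6.2.** *For $0<x<1$,*
$$m_b(x):=\int_0^1K_{t,b}(x)\,dt=(1+b)\big[1-\mathbb P(Y_b>x)-\mathbb P(Y_b>1-x)\big].$$
*In particular, $m_b\le1+b$, and $m_b$ is symmetric about $\frac12$ and nondecreasing on $(0,\frac12]$.*

The inequality $m_b\le1+b$ is also a limiting case of the neo-classical inequality of Hara and Hino [13].

*Proof.* Let $F(s)$ be the beta distribution function with parameters $(s,N+1-s)$, evaluated at $x$. For $s=Nt\in(0,N)$, the classical recurrence
$$K_{t,b}(x)=(N+1)\big(F(s)-F(s+1)\big)$$
is checked by differentiating in $x$. Integrating in $t$ gives
$$m_b(x)=(1+b)\Big(\int_0^1F-\int_N^{N+1}F\Big)=(1+b)\big[\mathbb P(Y_b\le x)-\mathbb P(1-Y_b\le x)\big].$$
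Monotonicity follows because $Y_b$ has a nonincreasing density, as $U\le1\le N$. □

Set $G_n(y)=n^{-1}\sum_i\big(\mathbf 1_{\{X_i<y\}}+\mathbf 1_{\{X_i>1-y\}}\big)$ and $G=\mathbb EG_n$. Lemma 6.2 says that
$$M_n(b)=b-(1+b)\int G_n\,d\pi_b,\qquad M(b)=b-(1+b)\int G\,d\pi_b.\tag{6.3}$$
We shall use the moments
$$\mathbb EY_b=\frac b{2(1+b)},\qquad\mathbb EY_b^2=\frac{5b^2}{6(1+b)(1+2b)},\qquad\mathbb EY_b^3=O(b^3).\tag{6.4}$$

**Lemma 6.3.**

*(i) Under (E), $\Lambda$ is continuous on $(0,1]$, $\Lambda(b)\le b$ and $\Lambda(0+)=0$. Moreover $T_bf\ne f$ unless $f$ is uniform.*

*(ii) If $f$ is concave or satisfies (S$_\beta$), then $\Lambda(b)=\Delta b+o(b)$.*

*(iii) Under (S), we have $A>0$, $D(f,T_bf)\sim Ab^2$ and $\Lambda(b)=\Delta b-\lambda b^2+o(b^2)$.*

*Proof.* (i) Continuity is clear, and $\Lambda(b)\le M(b)\le b$. If $T_bf=f$, then $f$ is continuous. Evaluating at a maximum point shows that it is constant, since the kernel is positive on $(0,1)$.

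The operators $T_b$ have norm at most $2$ on $L^1$. By density of the continuous functions, $T_bf\to f$ in $L^1$. We claim that, uniformly in $b$,
$$\mathbb P\big(T_bf(X_1)\le\varepsilon\big)\le C\varepsilon.\tag{6.5}$$
This makes the negative part of $\log T_bf(X_1)$ uniformly integrable. Fatou's lemma then gives $\liminf_{b\to0}\Lambda(b)\ge0$, as required.

To prove (6.5), consider the cells $E_k=[k^2b,(k+1)^2b]\cap[0,\frac12]$. For $t\le x$ in $E_k$,
$$d(t,x)\le\frac{(x-t)^2}{w(x)}\le8(\sqrt x-\sqrt t)^2\le8b.$$
Since $d(t,y)\ge(\sqrt t-\sqrt y)^2$, we also have $I_t(N)\le2\sqrt{\pi tb}+2b\le6(k+1)b$. Hence
$$T_bf(t)\ge\frac{\mathbb P(X_1\in E_k,\ X_1\ge t)}{6e^8(k+1)b},\qquad t\in E_k.$$
It follows that $\mathbb P(X_1\in E_k,\ T_bf(X_1)\le\varepsilon)\le6e^8(k+1)b\varepsilon$. Summing over $k\le(2b)^{-1/2}$, and treating $[\frac12,1]$ symmetrically, gives (6.5).

(ii) If $f$ is continuous, then $G(y)=(f(0)+f(1))y+o(y)$. By (6.3) and (6.4), $M(b)=\Delta b+o(b)$. It remains to show that $D(f,T_bf)=o(b)$. Under (S$_\beta$), this follows from (2.2) and (6.1).

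Now let $f$ be concave, and put $\varepsilon_b=|T_bf-f|$. Then $\|\varepsilon_b\|_\infty\to0$. Since $f$ has bounded variation and $|\mu_t-t|\le b$, we have $\int|f(\mu_t)-f(t)|\,dt=O(b)$. The function $f(\mu_t)-T_bf(t)$ is nonnegative by Jensen's inequality, and its integral is $O(b)-M(b)=O(b)$. Thus $\int\varepsilon_b=O(b)$.

Write $\mu=\mu_t$. Concavity and nonnegativity give, for all $x$,
$$\min\Big(\frac x\mu,\frac{1-x}{1-\mu}\Big)\le\frac{f(x)}{f(\mu)}\le\max\Big(\frac x\mu,\frac{1-x}{1-\mu}\Big).$$
Since $(N+3)w(\mu)\ge8/9$, these inequalities yield
$$\frac{T_bf(t)}{f(\mu)}\ge1-\frac{\mathbb E|\xi-\mu|}{2w(\mu)}\ge\frac13,\qquad\frac{\varepsilon_b(t)}{f(\mu)}\le\frac{\mathbb E|\xi-\mu|+b}{w(\mu)}\le C\sqrt{\frac b{w(\mu)}}\le C.$$
Split the integral according to whether $w(\mu_t)\le Rb$. For every $R\ge1$, we get
$$D(f,T_bf)\le\int\frac{\varepsilon_b^2}{T_bf}\le CRb\,\|\varepsilon_b\|_\infty+CbR^{-1/2}.$$
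Letting $b\to0$ and then $R\to\infty$ proves that $D(f,T_bf)=o(b)$.

(iii) We have $2w\,\mathcal Lf=(w^2f')'$ and $w(0)=0$. So $\mathcal Lf\equiv0$ would force $f$ to be constant, and therefore $A>0$. By (6.1), $D(f,T_bf)\sim Ab^2$. Finally, insert
$$G(y)=(f(0)+f(1))y+\tfrac12(f'(0)-f'(1))y^2+O(y^3)$$
in (6.3), and use (6.4). □

**Lemma 6.4.** *Let $f$ be continuous, and set $S_n=M_n-M$, with $S_n(0)=0$. For every $s>0$,*
$$\mathbb E\sup_{0<b\le1}\Big(\frac{S_n(b)}{1+b/s}\Big)^2\le\frac{Cs}n.$$
*If $\Delta=0$, the process $u\mapsto n^{2/3}S_n(un^{-1/3})$ converges weakly to $\sqrt2\,\Psi$, uniformly on compact sets.*

*Proof.* Let $\alpha_n=G_n-G$, which vanishes for $y>1$. Symmetrization and Doob's inequality give $\mathbb E\sup_{y\le z}\alpha_n(y)^2\le Cz/n$. Summing over $z=2^ks$, we obtain
$$\mathbb E\sup_{y\ge0}\Big(\frac{\alpha_n(y)}{1+y/s}\Big)^2\le C\sum_{k\ge0}4^{-k}\,\frac{2^ks}n\le\frac{Cs}n.\tag{6.6}$$
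The first assertion follows from (6.3) and $\mathbb EY_b\le b$.

Now let $\Delta=0$ and $W_n(y)=-n^{2/3}\alpha_n(n^{-1/3}y)$. On $[0,\frac12]$, $G_n$ is the empirical distribution function of the variables $\min(X_i,1-X_i)$, and $G(y)\sim2y$ as $y\to0$. The local Donsker theorem gives $W_n\to\sqrt2\,W$ weakly, uniformly on compact sets. (It follows here from the Komlós–Major–Tusnády approximation, whose error after rescaling is $O_P(n^{-1/3}\log n)$.) By (6.6),
$$\sup_{y\ge0}\frac{|W_n(y)|}{1+y}=O_P(1).\tag{6.7}$$

Let $q_b$ be the density of $Y_b/b$. For $b=un^{-1/3}$,
$$n^{2/3}S_n(b)=(1+b)\int_0^\infty W_n(uy)q_b(y)\,dy.$$
As $b\to0$, Stirling's formula gives $q_b\to q$ pointwise. Also $\int(1+y)q_b\to\frac32=\int(1+y)q$. By Scheffé's lemma, $\int(1+y)|q_b-q|\to0$.

In view of (6.7), we may therefore replace $(1+b)q_b$ by $q$, and truncate the integral at a large fixed $y$. The errors are uniformly small for bounded $u$. The continuous mapping theorem concludes the proof. □

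**Lemma 6.5.** *Almost surely, $\Psi$ is continuous, $\Psi(u)=O(1+u)$, and $\Psi(u)>\sqrt u$ for arbitrarily small $u$. For each $a>0$, the process $\Psi(u)-au^2$ almost surely has a unique maximizer, which is positive.*

*Proof.* The first two properties follow from $\sup_y|W(y)|/(1+y)<\infty$.

With $Q(y)=\int_y^\infty q$, we have $\Psi(u)=\int_0^\infty Q(z/u)\,dW(z)$. The sequence $2^{i/2}\Psi(2^{-i})$ is stationary, Gaussian and nondegenerate. Its covariance at lag $j$ is
$$2^{j/2}\int_0^\infty Q(z)Q(2^jz)\,dz\le2^{-j/2}.$$
It is therefore ergodic, and exceeds $1$ infinitely often. Consequently the maximum of $\Psi(u)-au^2$ is attained and positive.

Since $Q$ is strictly decreasing, $\operatorname{Var}(\Psi(u)-\Psi(u'))>0$ for $u\ne u'$. A continuous Gaussian process with this property, indexed by a $\sigma$-compact metric space, almost surely does not attain its supremum at two points [15, Lemma 2.6]. □

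**Lemma 6.6.** *Assume (S$_\beta$), and let $R_n(b)=\mathbb E\|\tilde f_b-f\|_1$. Then*
$$\sup_{b\in B_n}\big|\,\|\tilde f_b-f\|_1-R_n(b)\big|=O_P\big(\sqrt{\log n/n}\big).$$
*On $B_n$ we have $R_n(b)\le C(b^{\beta/2}+\sqrt{v(b)})$, and $R_n(b)\ge c\sqrt{v(b)}$ for $b$ below some $b_0>0$. Under (S), $R_n(b)\ge c\,(b+\sqrt{v(b)})$ on all of $B_n$.*

*Proof.* As in [2], we use McDiarmid's inequality. By Lemma 6.2, changing one observation changes the loss by at most $4/n$. A deviation of size $x$ thus has probability at most $2e^{-nx^2/8}$. A grid in $N$ of mesh $n^{-3}$, together with (6.2), gives the first assertion.

The upper bound on $R_n$ follows from Lemma 6.1 and (6.1).

For $t\in[\frac14,\frac34]$ and small $b$, let $\zeta=\tilde f_b(t)-T_bf(t)$. By Lemma 6.1, $\mathbb E\zeta^2\ge cv$ and $\mathbb E\zeta^4\le C(v^2+v^3)\le Cv^2$. Hölder's inequality gives
$$\mathbb E|\tilde f_b(t)-f(t)|\ge\tfrac12\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{2(\mathbb E\zeta^4)^{1/2}}\ge c\sqrt v.$$

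Under (S), we also have $R_n(b)\ge\|T_bf-f\|_1\ge cb$. The last inequality follows from (6.1) and $A>0$ for small $b$, and from Lemma 6.3(i) and compactness otherwise. For $b\ge b_0$ we have $\sqrt{v(b)}\le Cb$, which completes the proof. □

**Lemma 6.7.** *Let $F$ be one of the processes $Z$ and $H-\mathbb EH$ of Section 5.4. If $\mathbb EF(b)^2\le a(b)$ on $B_n$ for a deterministic function $a\ge n^{-2}$, then*
$$\mathbb E\sup_{B_n}\frac{F^2}a\le C\log^3n.$$

*Proof.* Fix $N_0\in[1,n^2]$, and let $N$ be complex with $|N-N_0|\le N_0/(250\ell)$. Distinguishing whether or not $N_0d\le10\ell$, we get, for all $d\ge0$,
$$|e^{-Nd}-e^{-N_0d}|\le\tfrac1{20}e^{-N_0d}+2n^{-9}.$$
Since $I_t(N_0)\ge1/(2n^2)$, it follows that $|I_t(N)/I_t(N_0)-1|\le1/10$. Then (2.1) gives
$$|K_{t,1/N}(x)-K_{t,1/N_0}(x)|\le\tfrac16K_{t,1/N_0}(x)+5n^{-7}.$$
On this disc, $g$ and each $g^{-i}$ thus differ from their values at $N_0$ by at most one sixth of those values. Their logarithms and square roots are holomorphic there. Hence $F$ extends holomorphically to the disc, with $|F|\le Cn^3$.

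On the disc of half the radius, a Taylor polynomial of degree $O(\ell)$ approximates $F$ within $1/n$. The interval $[1,n^2]$ is covered by $O(\ell^2)$ such discs. Therefore $|F-F_0|\le1/n$, where $F_0$ is a linear combination of $O(\ell^3)$ deterministic functions with bounded random coefficients.

Let $e_1,\dots,e_m$ be an orthonormal basis, in $L^2(\mathbb P)$, of the span of these coefficients. By Cauchy–Schwarz, almost surely and for all $b$,
$$F_0(b)^2\le\mathbb E\big[F_0(b)^2\big]\sum_{j=1}^me_j^2\le4a(b)\sum_{j=1}^me_j^2.$$
Hence $\mathbb E\sup F^2/a\le8m+2\le C\ell^3$. □
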